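\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Boost}{\mathsf{Boost}}
\newcommand{\Hub}{\operatorname{Hub}}
\newcommand{\clip}{\operatorname{clip}}

\title{Private Regression via Recursive Boosting:\\ Exact Quantile Fits and Deletion-Level Accuracy for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $(\epsilon,\delta)$-differentially private regression in $d$ dimensions, with no assumption on conditioning, leverage or the distribution of residuals. We assume only a crude bound $B$ on the data and on the parameters we compete with, which enters polylogarithmically. Our algorithms run in polynomial time, and their guarantees concern the estimator itself. For quantile regression at a fixed level, the output is an exact non-private fit, up to error $1/B$ in the objective, after $\tilde O(d/\epsilon)$ records are deleted, some fractionally. The same holds for Huber, logistic and hinge regression if those records may also be relabeled. For least squares, the error on the retained records is at most twice the largest change that deleting $\tilde O(d/\epsilon)$ records causes in the non-private fit, plus $1/B$. For median and least squares regression, $\Omega(d/\epsilon)$ records are necessary. The method applies boosting recursively, in a geometry that is never released.
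\end{abstract}

\section{Introduction}
Linear regression is among the most common analyses of sensitive data, and one unusual record can move its solution arbitrarily far. Private algorithms usually respond by clipping, which makes their accuracy depend on thresholds that the analyst must guess.

Our starting point is BoostedAdaSSP, due to Tang et al.~\cite{Tang}. It releases a noisy Gram matrix as in AdaSSP \cite{Wang} and then repeatedly fits clipped residuals. In their experiments this removes much of the dependence on the threshold. Their analysis of clipping treats a scalar mean, and relates the limit of the iteration to the Huber estimator and the median. It leaves a basic question open. How closely can an efficient private algorithm follow the non-private estimator on an \emph{arbitrary} $d$-dimensional dataset, without being told the scale or shape of the data?

Without a limit on running time, there is a natural answer. The inverse sensitivity mechanism \cite{AD} returns, up to a chosen precision, the value of the estimator on a dataset that differs from the input in $\tilde O(d/\epsilon)$ records. Privacy then costs only what those records could change. Running this mechanism involves a search over modified datasets. We prove guarantees of the same kind in polynomial time, with $k=\tilde O(d/\epsilon)$ records. The notation hides powers of $\log(ndB/(\epsilon\delta\beta))$, where $\beta$ is the failure probability and $B$ bounds the data, the competing parameters and the inverse precision.

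\textbf{Lipschitz losses (Theorem~\ref{thm:lip}).} For quantile regression at a fixed level, the private output minimizes the ordinary quantile loss, to within $1/B$, after records of total weight at most $k$ are deleted. For Huber, logistic and hinge losses, the same holds if this weight may also be relabeled. No feature vector is altered.

\textbf{Least squares (Theorem~\ref{thm:ls}).} Let $\theta_S$ be a least squares fit to the records in $S$, and let $\theta^*=\theta_{[n]}$ have norm at most $B$. For some set $S$ omitting at most $k$ records,
\[
\|X_S(\hat\theta-\theta^*)\|_2\;\le\;2\max_{|U|\ge n-k}\|X_U(\theta_U-\theta^*)\|_2+1/B .
\]
The algorithm is given no clipping threshold, residual bound or leverage bound.

These statements say much more than a comparison of loss values. Suppose we knew only that the loss on the retained records is at most the optimum on the full dataset. With noise level $\sigma$, deleting $k$ records lowers the optimal squared loss by about $k\sigma^2$. Such a comparison therefore certifies a prediction error of only about $\sigma\sqrt{k/n}$, and one gross outlier makes it vacuous. On Gaussian data our bound gives $\tilde O(\sigma k/n)$, and our guarantee for quantile regression depends on the size of outliers only through $\log B$.

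The algorithm keeps the idea of refitting from the current estimate, but never releases a Gram matrix. It shapes its noise with a hidden matrix that is stable on every dataset. To pin down flat directions of the loss, it adds stronger and stronger quadratic penalties centered at noisy estimates. The difficulty is that the next fit responds nonlinearly to this noise. The resulting bias can be $\sqrt d$ times the noise level in the direction of one record, and would then reveal that record's effect on the hidden matrix. We remove the bias by boosting each level until it is nearly stationary, with the boosted learner of the next level as its base learner.

The results are theoretical. The powers of the logarithm and the degree of the running time are large, and we report no experiments. We do not obtain an exact deletion-only fit for the squared loss.

\subsection{Additional Related Work}
The closest result is ISSP \cite{ISSP}, an efficient private least squares estimator with nearly linear dependence on $d$. Its accuracy guarantee requires \emph{every} record to satisfy supplied bounds on leverage and residual. Theorem~\ref{thm:ls} removes both requirements, at the price of larger logarithmic factors and a dependence on $\log B$ that ISSP avoids. As discussed in \cite{ISSP}, releasing an accurate Gram matrix takes about $d^{3/2}$ samples, while gradient methods such as \cite{VTJ,LJK} pay polynomially in the condition number. Other recent work treats Gaussian covariates \cite{ABMT}, well-specified models with general covariates \cite{CLRS}, and sketching of bounded data \cite{Lev}. Private solvers that discard constraints are known for feasible linear systems and linear programs \cite{KMMST,ENNV,MY}.

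General reductions from robustness to privacy appear in \cite{AUZ,HKMN}. Benchmarks based on deletion have been studied for scalar statistics \cite{FDY,DKSS}, and sensitivity to deletion is also used as a non-private diagnostic \cite{BGM}.

We borrow several ideas. Noise shaped by an unreleased stable covariance comes from \cite{BGSUZ,BHS,KDH}, and stabilization through strong convexity from \cite{KMV}. Our matrix is a variant of Tyler's estimator \cite{Tyler}, whose geodesic convexity is well known \cite{Wiesel}. Increasing penalties are used in \cite{AZ,FKT}, contractive noisy iterations in \cite{FMTT}, and random linear perturbations of the objective in \cite{CMS}. Clipping residuals according to leverage is classical in robust statistics \cite{HRRS}.

\section{Preliminaries}
A dataset has $n$ records, each with a feature vector $x_i\in\R^d$ satisfying $\|x_i\|_2\le B$. The numbers $n$, $B\ge2$ and $\epsilon,\delta,\beta,\gamma\in(0,1]$ are public; the role of $\gamma$ is given in each theorem. A record that violates a stated bound can be replaced by a default record, so these bounds do not restrict privacy. For a sufficiently large absolute constant $c_0$, set
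\begin{equation}\label{eq:par}
\ell=\Big\lceil c_0\log\frac{ndB}{\epsilon\delta\beta\gamma}\Big\rceil,\qquad
h=\frac{\gamma\epsilon}{\ell^{18}},\qquad
k=\Big\lceil\frac{d\,\ell^{19}}{\gamma\epsilon}\Big\rceil,\qquad \rho=e^{-\ell}.
\end{equation}
Constants in $O(\cdot)$ do not depend on $c_0$. Thus $\ell$ exceeds each such constant, and $e^{\ell/20}$ exceeds each fixed polynomial in $n,B$ that occurs below. We assume $k<n$, since otherwise zero weights make the theorems trivial. ``With high probability'' (w.h.p.) means except with probability $n^{O(1)}e^{-\ell}$, which is below $\min(\delta,\beta)/2$.

Running time counts real arithmetic, Gaussian and Laplace samples, and evaluations of losses and subgradients. We analyze exact minimization steps. Appendix~\ref{app:time} shows that computable approximations suffice.

\subsection{Differential Privacy}
\begin{definition}[\cite{DMNS}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal S]+\delta$ for all events $\mathcal S$ and all datasets $D,D'$ that differ by replacing one record.
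\end{definition}
Throughout, we fix an ordered pair of neighbors and use primes for quantities computed from $D'$. The \emph{privacy loss} of a transcript is the logarithm of the ratio of its densities under $D$ and $D'$. Losses of successive stages add. It suffices to exhibit a transcript that contains the output and whose loss is at most $\epsilon$ w.h.p.\ under $D$.

We use standard Gaussian estimates \cite{Ver}. Write $\|Y\|_{L^\ell}=(\E\|Y\|_2^\ell)^{1/\ell}$. By Markov's inequality, $\|Y\|_2\le e\|Y\|_{L^\ell}$ except with probability $e^{-\ell}$.
\begin{lemma}\label{lem:gauss}
(a) Let $Y$ be a vector-valued $\sigma$-Lipschitz function of a standard Gaussian vector. Every unit linear functional of $Y$ has variance at most $\sigma^2$, and $\|M(Y-\E Y)\|_{L^\ell}=O(\sigma\sqrt\ell\,\|M\|_F)$ for every matrix $M$.

(b) If $\|C'-I\|_F\le\eta\le\frac12$ and $\|\mu-\mu'\|_2\le b\le1$, the privacy loss of $\cN(\mu,I)$ against $\cN(\mu',C')$ is $O(\eta\ell+b\sqrt\ell)$ w.h.p.
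\end{lemma}
\begin{proof}
For (a), use the Gaussian Poincar\'e inequality, Gaussian concentration for each row of $M$, and Minkowski's inequality in $L^{\ell/2}$. For (b), put $u=\mu-\mu'$. The loss at $\mu+\xi$ is
\[
\tfrac12\big[\xi^\top(C'^{-1}-I)\xi+\log\det C'\big]+\xi^\top C'^{-1}u+\tfrac12u^\top C'^{-1}u .
\]
The bracket has mean $O(\eta^2)$. Apply the Hanson--Wright inequality to it, and a Gaussian tail bound to the next term.
\end{proof}

\section{Private Regression via Recursive Boosting}
We build one solver for convex objectives and use it for all losses.

\subsection{A Stable Geometry}
Fix $p\in\{1,\ell\}$, and let
\[
g(s)=\frac{2(1+e^s)^{1/\ell}}{1+e^{-ps}},\qquad \psi(s)=\int_{-\infty}^s g .
\]
The \emph{geometry} of a dataset is the matrix $C\succ0$ that minimizes
\begin{equation}\label{eq:psi}
\Psi(C)=-\log\det C+\rho\tr C+h\sum_{i:\,x_i\ne0}\psi(\log x_i^\top Cx_i).
\end{equation}
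We measure parameters by $\|\theta\|=\|C^{-1/2}\theta\|_2$, and features and gradients by the dual norm $\|x\|_*=\|C^{1/2}x\|_2$. Lipschitz constants of functions of $\theta$ refer to $\|\cdot\|$. Define
\[
\kappa_i=\|x_i\|_*,\qquad \lambda_i=h\,g(\log\kappa_i^2),\qquad m_i=\min(\kappa_i^{2p-1},1/\kappa_i).
\]
When $x_i=0$ we put $\lambda_i=m_i=0$ and omit terms that divide by $\kappa_i$.

\begin{proposition}\label{prop:geo}
The minimizer of \eqref{eq:psi} exists and is unique. Moreover:
\begin{enumerate}
\item[(a)] $C^{-1}=\rho I+\sum_i\lambda_ix_ix_i^\top/\kappa_i^2$, $\ \sum_i\lambda_i\le d$, and $h\min(1,\kappa_i^{2p})\le\lambda_i\le15h\min(1,\kappa_i^{2p})$.
\item[(b)] $\|C^{-1/2}C'C^{-1/2}-I\|_F=O(h\ell)$.
\item[(c)] Let $\phi$ be locally Lipschitz, with $\kappa^2|d\phi/d\kappa|\le A\min(1,\kappa^{2p})$ for $0<\kappa\le B/\sqrt\rho$. Summing over the records shared by $D$ and $D'$,
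\[
\sum_i|\phi(\kappa_i)-\phi(\kappa_i')|\,|\ip{x_i}{\theta}|\le O(A\ell)\,\|\theta\|\qquad\text{for all }\theta .
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:geo}. The geometry also determines a set of allowed gradient errors, together with its support function:
\[
Z=\sum_i[-1,1]\frac{\lambda_i}{\kappa_i}x_i+\sqrt\rho\,[-1,1]^d,\qquad
\Omega(\theta)=\sum_i\frac{\lambda_i}{\kappa_i}|\ip{x_i}\theta|+\sqrt\rho\,\|\theta\|_1 .
\]
Both $|\ip{x_i}\theta|/\kappa_i$ and $\sqrt\rho\|\theta\|_2$ are at most $\|\theta\|$, so part (a) gives $\|\theta\|^2\le\|\theta\|\,\Omega(\theta)$. Together with Cauchy--Schwarz, this yields
\begin{equation}\label{eq:omega}
\|\theta\|\le\Omega(\theta)\le2\sqrt d\,\|\theta\| .
\end{equation}
In particular, $Z$ contains the dual unit ball.

\subsection{A Boosted Learner as a Base Learner}
Put $N=4n$, $q=1-1/\ell$ and $J=\ell^3$. Let $K$ be the least integer with $\ell^K\ge2N^2$, so $K\le\ell$. In Algorithm~\ref{alg:descend}, $\Fit_j(a)$ is a noisy fit to a convex objective $\Phi$, penalized toward $a$ with strength $\Lambda_j$. It is obtained by boosting the more heavily penalized learner $\Fit_{j+1}$.

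\begin{algorithm}[h]
\caption{Descend$(\Phi,C,a_0,\Lambda_0)$}\label{alg:descend}
\begin{algorithmic}
\State Let $\Lambda_j=\ell^j\Lambda_0$. Every call below uses fresh randomness.
\State $\Fit_K(a)$: return $\arg\min_\theta\ \Phi(\theta)+\frac{\Lambda_K}2\|\theta-a\|^2$.
\State $\Boost_j(a)$, for $j<K$: start at $b_0=a$ and return $b_J$, where
\State \qquad $b_t=a/\ell+q\,\Fit_{j+1}(b_{t-1})+\xi_t/\Lambda_{j+1}$ and $\xi_t\sim\cN(0,C)$.
\State $\Fit_j(a)$, for $j<K$: return $\Fit_{j+1}(\Boost_j(a))$.
\State \textbf{Run} $a_{j+1}=\Boost_j(a_j)$ for $j=0,\dots,K-1$, and \textbf{return} $a_K$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:descend}
Let $\Phi$ be convex and $N$-Lipschitz. Define
\[
\theta^\circ=\Fit_K(a_K),\qquad v=\Lambda_KC^{-1}(a_K-\theta^\circ)\in\partial\Phi(\theta^\circ),\qquad \bar v=\Lambda_0C^{-1}(a_0-\E\theta^\circ).
\]
\begin{enumerate}
\item[(a)] We have $\|a_K-\theta^\circ\|\le N/\Lambda_K$, and $\operatorname{Var}\ip x{\theta^\circ}\le\|x\|_*^2/\Lambda_0^2$ for all $x$. W.h.p., $v-\bar v\in\ell^3Z$.
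\item[(b)] Suppose $\|\bar v\|_*\le4$. Let $\Phi'$ be convex, let $\Phi-\Phi'$ be $\eta$-Lipschitz, and let $\|C^{-1/2}C'C^{-1/2}-I\|_F\le\eta$, where $0<\eta\le\ell^{-4}$. Then, against the run on $(\Phi',C',a_0,\Lambda_0)$, a transcript containing $a_K$ has privacy loss at most $\eta\ell^5$ w.h.p.
\end{enumerate}
\end{proposition}
This is the main technical step, and it is proved in Appendix~\ref{app:descend}. One call covers a polynomial range of scales in polynomial time. Algorithm~\ref{alg:solve} repeats it to cover an exponential range.

\begin{algorithm}[h]
\caption{RecursiveBoost$(F,C)$}\label{alg:solve}
\begin{algorithmic}
\State Let $\bar F(\theta)=\epsilon\ell^{-12}F(\theta)+\ell^5\sqrt\rho\,\|\theta\|_1$, $\ \theta_0=0$, $\ T=6\ell$.
\For{$t=0,\dots,T-1$}
\State $R_t=2^{-t}e^{2\ell}$, $\ \sigma_t=4t\ell^3$, $\ \Phi_t(\theta)=\bar F(\theta)+(\sigma_t+2\ell^3)\,\Omega(\theta-\theta_t)$
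\State $\theta_{t+1}=\text{Descend}(\Phi_t,C,\theta_t,1/(NR_t))$
\EndFor
\State \textbf{Return} $\hat\theta=\theta_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
Let $F\ge0$ be convex and $2n$-Lipschitz, with $F(0)\le e^\ell$. W.h.p.\ there are a point $\theta^\circ$ with $\|\hat\theta-\theta^\circ\|\le e^{-2\ell}$, a subgradient $\zeta\in\partial F(\theta^\circ)$, and numbers $|c_i|\le\gamma m_i/4$ such that
\begin{equation}\label{eq:stat}
\Big\langle\zeta-\sum_ic_ix_i,\ \theta^\circ-\theta\Big\rangle\le e^{-\ell/3}\qquad\text{whenever }\|\theta\|_2\le B .
\end{equation}
If $F'$ is convex and $F-F'$ is $\ell^3$-Lipschitz, the privacy loss is at most $\epsilon/\ell^2$ w.h.p.
\end{theorem}
\begin{proof}
Since $\sigma_T+2\ell^3\le\ell^5$ and $d\ell^5\le n$, both $\bar F$ and $\Phi_t$ are $N$-Lipschitz by \eqref{eq:omega}. We maintain the invariant that some point $\theta_t^\circ$ with $\|\theta_t^\circ-\theta_t\|\le R_t$ has $\partial\bar F(\theta_t^\circ)\cap\sigma_tZ\ne\emptyset$.

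For $t=0$, take a minimizer of $\bar F$. Its $\ell_1$ norm is at most $e^{3\ell/2}$. Proposition~\ref{prop:geo}(a) gives $C^{-1}\preceq(nB^2+1)I$, so its norm $\|\cdot\|$ is at most $R_0$.

Assume the invariant at time $t$, and apply Proposition~\ref{prop:descend} to round $t$. We first show that $\|\bar v\|_*\le4$. Put $u=\theta^\circ-\theta_t$. The subgradient inequality at $\theta_t^\circ$ gives $\bar F(\theta^\circ)-\bar F(\theta_t)\ge-\sigma_t\Omega(u)-2NR_t$. Hence
\[
\ip vu\ge\Phi_t(\theta^\circ)-\Phi_t(\theta_t)\ge2\ell^3\Omega(u)-2/\Lambda_0 .
\]
When $v-\bar v\in\ell^3Z$, it follows that
\begin{equation}\label{eq:coerce}
\|u\|\le\ell^3\Omega(u)\le2/\Lambda_0+\ip{\bar v}u .
\end{equation}
Suppose $\|\bar v\|_*>4$. The variable $-\ip{\bar v}u/\|\bar v\|_*$ has mean $\|\bar v\|_*/\Lambda_0$ and variance at most $\Lambda_0^{-2}$. With probability at least $3/4$ it exceeds $2/\Lambda_0$. In that case $\|u\|>2/\Lambda_0$ and $\ip{\bar v}u<0$, which contradicts \eqref{eq:coerce}. So $\|\bar v\|_*\le4$.

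Consequently $v\in2\ell^3Z$ w.h.p. Subgradients of $\Omega$ lie in $Z$, so $\bar F$ has a subgradient at $\theta^\circ$ in $(\sigma_t+4\ell^3)Z$. Also $\|\theta_{t+1}-\theta^\circ\|\le N/\Lambda_K\le R_t/2$. This proves the invariant at time $t+1$.

At time $T$ we have $R_T\le e^{-2\ell}$. Writing out the invariant gives
\[
\zeta-\sum_ic_ix_i=\epsilon^{-1}\ell^{17}\sqrt\rho\,(z-z^\circ),\qquad |c_i|\le\frac{\ell^{17}\lambda_i}{\epsilon\kappa_i}\le\frac{15\gamma m_i}{\ell},
\]
where $\|z\|_\infty\le1$ and $z^\circ\in\partial\|\theta^\circ\|_1$. Now $\ip{z-z^\circ}{\theta^\circ-\theta}\le2\|\theta\|_1$, which proves \eqref{eq:stat}.

For privacy, apply Proposition~\ref{prop:geo}(c) to $\phi(\kappa)=hg(\log\kappa^2)/\kappa$, for which $A=O(h\ell)$. The replaced record contributes $O(h)$, so $\Omega-\Omega'$ is $O(h\ell^2)$-Lipschitz. Whenever the invariant holds under $D$, Proposition~\ref{prop:descend}(b) therefore applies with $\eta=2\epsilon/\ell^9$. The total loss is at most $T\eta\ell^5\le\epsilon/\ell^2$ w.h.p.
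\end{proof}

\subsection{Clipping Bounds Chosen by the Algorithm}
For least squares, each record is clipped at a threshold inversely proportional to its length in the geometry, and the common scale is selected privately. Let $r_i(\theta)=y_i-\ip{x_i}\theta$. Let $\clip(r,\tau)$ be the projection of $r$ onto $[-\tau,\tau]$, and let $\Hub_\tau(r)=\int_0^r\clip(s,\tau)\,ds$. Write $k_0=d/h$, so that $k\ge\ell k_0$.

\begin{algorithm}[h]
\caption{Least squares}\label{alg:ls}
\begin{algorithmic}
\State Compute the geometry $C$ with $p=1$, and draw $\xi_1,\dots,\xi_{\ell^2}\sim\cN(0,C)$.
\State Let $\hat\kappa_i^2=\ell^{-2}\sum_j\ip{x_i}{\xi_j}^2$.
\For{each power of two $\tau\in[1/(nB),2nB]$}
\State $\tau_i=\tau/\hat\kappa_i$ (infinite if $x_i=0$), $\ F_\tau(\theta)=\tau^{-1}\sum_i\Hub_{\tau_i}(r_i(\theta))$
\State $\hat\theta_\tau=\text{RecursiveBoost}(F_\tau,C)$
\State Accept $\tau$ if $\#\{i:|r_i(\hat\theta_\tau)|>3\tau_i/4\}+\mathrm{Lap}(3\ell/\epsilon)\le600k_0$.
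\EndFor
\State \textbf{Return} $\hat\theta_\tau$ for the smallest accepted $\tau$, or $0$ if none is accepted.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Theorem~\ref{thm:solver} produces a point that is stationary up to a small combination of the feature vectors. We now attribute that combination to changes in a few records.

\subsection{Lipschitz Losses}
Suppose record $i$ carries a loss $f_i$ for its true label and a loss $\tilde f_i$ for an alternative label. Both are convex, nonnegative, $1$-Lipschitz functions on $\R$, with value at most $B$ at zero. Call the pair \emph{$\gamma$-steep} if, at every point, one of the two functions has both one-sided derivatives of magnitude at least $\gamma$. Examples are:
\begin{itemize}
\item the quantile loss at level $\alpha$, with $\tilde f_i=f_i$ and $\gamma=\min(\alpha,1-\alpha)$;
\item the logistic or hinge loss, with the opposite label as alternative and $\gamma=1/2$;
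\item the Huber loss $\Hub_\tau(y_i-\cdot)/\tau$, with alternative label $y_i+2\tau$ and $\gamma=1$.
\end{itemize}

\begin{theorem}\label{thm:lip}
For $\gamma$-steep losses there is a polynomial-time $(\epsilon,\delta)$-DP algorithm with the following guarantee, where $k$ is given by \eqref{eq:par}. On every dataset, with probability at least $1-\beta$, there are weights $w_i,\tilde w_i\ge0$ with $w_i+\tilde w_i\le1$ and $\sum_i(1-w_i)\le k$ such that
\[
L(\hat\theta)\le\min_{\|\theta\|_2\le B}L(\theta)+\frac1B,\qquad\text{where }L(\theta)=\sum_i(w_if_i+\tilde w_i\tilde f_i)(\ip{x_i}\theta).
\]
\end{theorem}
\begin{proof}
Use the geometry with $p=\ell$. Set $\tilde u_i=m_i/4$. Set $u_i=1-3m_i/4$ if $\kappa_i\le1$, and $u_i=m_i/4$ otherwise. Run RecursiveBoost on
\[
F(\theta)=\sum_i(u_if_i+\tilde u_i\tilde f_i)(\ip{x_i}\theta).
\]
Each summand is $1$-Lipschitz because $(u_i+\tilde u_i)\kappa_i\le1$, and $F(0)\le nB$. Both weights are continuous functions of $\kappa_i$ that satisfy Proposition~\ref{prop:geo}(c) with $A=2\ell$. Thus $F-F'$ is $O(\ell^2)$-Lipschitz, and Theorem~\ref{thm:solver} gives privacy.

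Write $\zeta=\sum_i(u_is_i+\tilde u_i\tilde s_i)x_i$, where $s_i$ and $\tilde s_i$ are subgradients of the two losses at $\ip{x_i}{\theta^\circ}$. Fix $i$, and suppose $f_i$ is the steep function there, with subdifferential $[s_-,s_+]$. Note that $u_i\ge m_i/4$. The union of the sets $w[s_-,s_+]$ over $|w-u_i|\le m_i/4$ is an interval containing
\[
[\,u_is_--\gamma m_i/4,\ \ u_is_++\gamma m_i/4\,].
\]
So $u_is_i-c_i\in w_i[s_-,s_+]$ for some such weight $w_i$, and we keep $\tilde w_i=\tilde u_i$. If $\tilde f_i$ is the steep function, exchange the roles. In both cases $w_i+\tilde w_i\le u_i+m_i/2\le1$.

With these weights, $\zeta-\sum_ic_ix_i\in\partial L(\theta^\circ)$. By \eqref{eq:stat}, $L(\theta^\circ)\le L(\theta)+e^{-\ell/3}$ whenever $\|\theta\|_2\le B$. Also $\|\hat\theta-\theta^\circ\|_2\le e^{-3\ell/2}$, so $L(\hat\theta)\le L(\theta^\circ)+nBe^{-3\ell/2}$.

Finally, $1-w_i\le\min(1,\kappa_i^{2\ell-1})$. This is at most $2\lambda_i/h$ if $\kappa_i\ge1/2$, and at most $1/n$ otherwise. Hence $\sum_i(1-w_i)\le2d/h+1\le k$.
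\end{proof}

\begin{corollary}\label{cor:quantile}
For quantile regression, Theorem~\ref{thm:lip} holds with $\tilde w=0$ and with $w_i\in\{0,1\}$ for all but $d+1$ records.
\end{corollary}
\begin{proof}
Merge $w_i$ and $\tilde w_i$, and write the subgradient used above as $\sum_iw_is_ix_i$. Consider the weights in $[0,1]^n$ that preserve this sum and $\sum_iw_i$. A vertex of this polytope has at most $d+1$ fractional coordinates, and the same proof applies to it.
\end{proof}

\subsection{Squared Loss}
Assume $|y_i|\le B$. For weights $w$, put $\|z\|_w^2=\sum_iw_iz_i^2$ and $L_w(\theta)=\|r(\theta)\|_w^2$. Write $L_S$ when $w$ is the indicator of $S$, and define
\[
\Delta_k(\theta^*)=\max_{|S|\ge n-k}\Big(L_S(\theta^*)-\min_\theta L_S(\theta)\Big)=\max_{|S|\ge n-k}\|X_S(\theta_S-\theta^*)\|_2^2 .
\]
If $\theta^*$ is a least squares fit to all the data, $\Delta_k(\theta^*)$ never exceeds the optimal loss, and it is typically far smaller.

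\begin{theorem}\label{thm:ls}
For any $\gamma\in(0,1]$, Algorithm~\ref{alg:ls} is $(\epsilon,\delta)$-DP and runs in polynomial time. Let $k$ be given by \eqref{eq:par}. On every dataset, with probability at least $1-\beta$, there is $w\in[0,1]^n$, equal to $1$ on all but $k$ records, such that for every $\theta^*$ with $\|\theta^*\|_2\le B$,
\begin{align*}
L_w(\hat\theta)-\min_{\|\theta\|_2\le B}L_w(\theta)&\le\gamma^2\Delta_k(\theta^*)+1/B,\\
\|X(\hat\theta-\theta^*)\|_w&\le(1+\gamma)\sqrt{\Delta_k(\theta^*)}+1/B .
\end{align*}
\end{theorem}
\begin{proof}
\emph{Privacy.} The $\ell^2$ Gaussian vectors have total privacy loss $O(h\ell^4)\le\epsilon/3$ w.h.p., by Lemma~\ref{lem:gauss}(b) and Proposition~\ref{prop:geo}(b). By chi-squared concentration, w.h.p.\ they estimate $\|x\|_*$ within a factor of $2$ for every feature vector in $D$ or $D'$. Each record then contributes a $2$-Lipschitz term to $F_\tau$ or $F_\tau'$, and $F_\tau(0)\le nB^2/\tau$. So Theorem~\ref{thm:solver} applies. There are at most $\ell$ scales. Hence the solver calls together cost at most $\epsilon/3$, and so do the counts.

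We now condition on the success of these steps, and on each Laplace variable having magnitude at most $k_0$. Since $\kappa_i^2\le B^2e^\ell$ and $\tau_i\ge\tau/(2\kappa_i)$,
\begin{equation}\label{eq:near}
|r_i(\hat\theta_\tau)-r_i(\theta^\circ)|\le\kappa_ie^{-2\ell}\le\min(\tau_i/4,\,e^{-\ell}).
\end{equation}

\emph{Step 1: clipping as reweighting.} Fix $\tau$, with its $\theta^\circ$ and $c_i$ from Theorem~\ref{thm:solver}. Here $m_i=\min(\kappa_i,1/\kappa_i)$, so $m_i^2\le\lambda_i/h$. Therefore
\[
|\tau c_i|\le\tau_i/2,\qquad 2\sum_i(\tau c_i)^2\le Q:=\gamma^2\tau^2k_0/8 .
\]
At any point $\theta$, with residuals $r_i$, let $\omega_i=\min(1,\tau_i/|r_i|)$. If $\omega_i\ge1/2$, put $w_i=\omega_i$ and $b_i=\tau c_i/\omega_i$. Otherwise put $w_i=\omega_i+\tau c_i/r_i$ and $b_i=0$. Then
\begin{equation}\label{eq:weights}
\clip(r_i,\tau_i)+\tau c_i=w_i(r_i+b_i),\qquad \omega_i/2\le w_i\le1,\qquad\|b\|_w^2\le Q .
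\end{equation}
Moreover $w_i=1$ unless record $i$ is \emph{clipped}, meaning $|r_i|>\tau_i$.

Fix $\theta^*$, and abbreviate $\Delta=\Delta_k(\theta^*)$ and $r_i^*=r_i(\theta^*)$. Let $z$ lie in the range of $X$. By definition, $\sum_iw_i(2r_i^*z_i-z_i^2)\le\Delta$ when $w$ is an indicator with at most $k$ zeros. By linearity this extends to every $w\in[0,1]^n$ that equals $1$ outside $k$ records. Optimizing the scale of $z$ gives
\begin{equation}\label{eq:regret}
\sum_iw_ir_i^*z_i\le\sqrt\Delta\,\|z\|_w .
\end{equation}

Now let $\theta$ lie on the segment from $\theta^*$ to $\theta^\circ$, and put $z=X(\theta-\theta^*)$. Monotonicity of $\nabla F_\tau$, together with \eqref{eq:stat} and \eqref{eq:weights}, gives
\[
-\sum_iw_i(r_i^*-z_i+b_i)z_i\le\nu:=\tau e^{-\ell/3}.
\]
If at most $k$ records are clipped at $\theta$, then \eqref{eq:regret} yields $\|z\|_w^2\le(\sqrt\Delta+\sqrt Q)\|z\|_w+\nu$. So
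\begin{equation}\label{eq:forward}
\|z\|_w\le\sqrt\Delta+\sqrt Q+\sqrt\nu .
\end{equation}

\emph{Step 2: every scale with $\tau^2k_0\ge\Delta$ is accepted.} Let $\mathcal I=\{i:\kappa_i\le1\}$. By Proposition~\ref{prop:geo}(a), it omits at most $k_0$ records, and $C^{-1}\succeq h\sum_{i\in\mathcal I}x_ix_i^\top$. Apply \eqref{eq:regret} to the indicators of $\mathcal I$ and $\mathcal I\setminus U$ and subtract. For every $U\subseteq\mathcal I$ with $|U|\le43k_0$, we obtain
\[
\Big\|\sum_{i\in U}r_i^*x_i\Big\|_*\le2\sqrt{\Delta/h}.
\]
Suppose each record of such a set $U$ has $|r_i^*|>\tau_i/4$, so that $\|r_i^*x_i\|_*>\tau/8$. Draw $\xi\sim\cN(0,C)$, and apply the last display to the subset of $U$ on which $\ip{r_i^*x_i}\xi>0$. Since $\E\|\xi\|\le\sqrt d$,
\[
\frac{|U|\,\tau}{8\sqrt{2\pi}}\le\E\sum_{i\in U}\ip{r_i^*x_i}\xi_+\le2\sqrt{\Delta d/h}\le2\tau k_0 .
\]
Thus $|U|\le41k_0$. It follows that $G=\{i\in\mathcal I:|r_i^*|\le\tau_i/4\}$ omits at most $43k_0$ records.

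We claim that at $\theta^\circ$, at most $512k_0$ records in $G$ have $|z_i|\ge\tau_i/4$. If not, let $\theta$ be the first point on the segment from $\theta^*$ where their number exceeds $512k_0$. At this point at most $512k_0$ of them satisfy the strict inequality. Hence at most $555k_0\le k$ records are clipped, and \eqref{eq:forward} gives $\|z\|_w^2\le4\tau^2k_0$. On the other hand, each counted record has $|r_i|\le2|z_i|$ and $\tau_i\ge\tau/2$, so
\[
w_iz_i^2\ge\tfrac12\min(z_i^2,\tau_i|z_i|/2)\ge\tau_i^2/32\ge\tau^2/128 .
\]
Summing gives $\|z\|_w^2>4\tau^2k_0$, a contradiction.

So at most $555k_0$ records have $|r_i(\theta^\circ)|>\tau_i/2$. By \eqref{eq:near}, $\tau$ is accepted.

\emph{Step 3: the selected scale.} The largest scale is accepted because $\Delta_k(0)\le nB^2$. By Step 2, the selected scale satisfies $\tau^2\le\max(4\Delta/k_0,\,4/(nB)^2)$. Hence $Q\le\max(\gamma^2\Delta/2,\,1/(2nB^2))$.

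Acceptance and \eqref{eq:near} imply that at most $601k_0\le k$ records are clipped at $\theta^\circ$. Take the weights \eqref{eq:weights} at $\theta^\circ$; they do not depend on $\theta^*$. Then \eqref{eq:forward} and \eqref{eq:near} prove the second claim.

For the first claim, let $\|\theta\|_2\le B$ and $z=X(\theta^\circ-\theta)$. By \eqref{eq:stat},
\[
L_w(\theta^\circ)-L_w(\theta)=-2\sum_iw_ir_i(\theta^\circ)z_i-\|z\|_w^2\le2\nu+2\sqrt Q\,\|z\|_w-\|z\|_w^2\le2\nu+Q .
\]
Taking $\theta=0$ shows that $L_w(\theta^\circ)$ is polynomially bounded in $n$ and $B$. By \eqref{eq:near}, replacing $\theta^\circ$ with $\hat\theta$ then adds at most $e^{-\ell/2}$.
\end{proof}

Statistical rates follow by bounding $\Delta_k$, which involves no privacy argument.
\begin{corollary}
Let the records be i.i.d., with $x_i\sim\cN(0,\Sigma)$ for an arbitrary $\Sigma\succ0$ and $y_i=\ip{x_i}{\theta^*}+r_i^*$. Assume the noise is independent of $x_i$, has mean zero, and satisfies $\E|r_i^*|^a\le\sigma^a$ for some $a\ge2$. Suppose $\|\theta^*\|_2\le B$, and that $B$ bounds the sample with probability $0.99$. Take $\gamma=1$ and $\beta=0.01$. If $n\ge c\,k\log n$ for a large absolute constant $c$, then with probability at least $0.9$,
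\[
\|\Sigma^{1/2}(\hat\theta-\theta^*)\|_2=O\Big(\sigma\sqrt{d/n}+\sigma\sqrt{\log n}\,(k/n)^{1-1/a}+1/B\Big).
\]
\end{corollary}
\begin{proof}
For the analysis, change coordinates so that $\Sigma=I$. Gaussian singular value bounds \cite{Ver} and a union bound give $\|X_U\|_{\rm op}=O(\sqrt{k\log n})$ for all $|U|\le k$, and $X_S^\top X_S\succeq nI/4$ for all $|S|\ge n-k$. The Markov and H\"older inequalities give $\|X^\top r^*\|_2=O(\sigma\sqrt{nd})$ and $\|r_U^*\|_2=O(\sigma k^{1/2-1/a}n^{1/a})$. Each of these three events has probability at least $0.99$. On their intersection,
\[
\sqrt{\Delta_k(\theta^*)}\le\frac2{\sqrt n}\Big(\|X^\top r^*\|_2+\max_{|U|\le k}\|X_U^\top r_U^*\|_2\Big).
\]
Apply the second claim of Theorem~\ref{thm:ls}.
\end{proof}
For Gaussian noise, taking $a=\log n$ makes the privacy term $\tilde O(\sigma d/(\epsilon n))$.

\subsection{The Number of Records Is Nearly Optimal}
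\begin{proposition}
Let $m=\lfloor1/\epsilon\rfloor$, $n\ge dm$, $B\ge\max(2,\sqrt d)$ and $\delta\le\epsilon/10$. Suppose an $(\epsilon,\delta)$-DP algorithm, of any running time, satisfies one of the following with probability $15/16$ and with some integer $k$: the conclusion of Theorem~\ref{thm:lip} for $f_i=\tilde f_i=|y_i-\cdot|$, or the first conclusion of Theorem~\ref{thm:ls}. Then $k\ge dm/16-1$.
\end{proposition}
\begin{proof}
Draw $\theta^*$ uniformly from $\{\pm1\}^d$. For each $j$, include $m$ copies of the $j$th basis vector with label $\theta_j^*$, and pad with zero records. The optimal loss is zero under all weights, and $\Delta_k(\theta^*)=0$.

Call coordinate $j$ wrong if $\hat\theta_j\theta_j^*\le0$. Fix the other signs, and let $P_\pm$ be the probability of this event when $\theta_j^*=\pm1$. Group privacy gives $1-P_-\le eP_++em\delta$, so $P_++P_-\ge1/4$. Thus the expected number of wrong coordinates is at least $d/8$, and some successful run has at least $d/16$ of them. Every record in a wrong coordinate has loss at least $1$, while the total weighted loss is at most $1/B$. So weight at least $dm/16-1$ was deleted.
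\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:geo}}\label{app:geo}
Since $\psi\ge0$, the sublevel sets of $\Psi$ are compact in the positive definite cone, so a minimizer exists. Direct differentiation gives
\begin{equation}\label{eq:logg}
\frac1{2\ell}\le\frac{d}{ds}\log g(s)=\frac1{\ell(1+e^{-s})}+\frac p{1+e^{ps}}\le2\ell .
\end{equation}
At any $C\succ0$, define the unit vectors $\hat x_i=C^{1/2}x_i/\kappa_i$ and the matrix $W=\rho C+\sum_i\lambda_i\hat x_i\hat x_i^\top$. For symmetric $H$, consider the curve $t\mapsto C^{1/2}e^{tH}C^{1/2}$. At $t=0$, the first two derivatives of $s_i=\log\kappa_i^2$ are $\hat x_i^\top H\hat x_i$ and $\hat x_i^\top H^2\hat x_i-(\hat x_i^\top H\hat x_i)^2\ge0$. Hence $\dot\Psi=\tr(H(W-I))$, and
\begin{equation}\label{eq:hess}
\ddot\Psi=\rho\tr(CH^2)+\sum_i\lambda_i\Big[\ddot s_i+\dot s_i^2\,\frac{d\log g}{ds}(s_i)\Big]\ge\frac{\tr(H^2W)}{2\ell}.
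\end{equation}
Any two positive definite matrices are joined by such a curve, so the minimizer is unique. It satisfies $W=I$, which is the identity in (a). Taking traces gives $\sum_i\lambda_i\le d$. Also $\rho C\preceq I$, so $1+\kappa_i^2\le e^{2\ell}$. The bounds on $\lambda_i$ now follow from the definition of $g$ and $2e^2<15$.

For (b), interpolate between the datasets. In \eqref{eq:psi}, give the old record weight $1-t$ and the new record weight $t$. The calculations above remain valid with these weights included in $\lambda_i$. By \eqref{eq:hess} and the implicit function theorem, the minimizer $C_t$ is smooth in $t$. Write $\dot C_t=C_t^{1/2}H_tC_t^{1/2}$.

At fixed $C$, the derivative of $W$ in $t$ has Frobenius norm at most $30h$. At the minimizer, the Hessian is at least $1/(2\ell)$. Therefore $\|H_t\|_F\le60h\ell$. Integrating proves (b), and shows that all the norms along the path agree within a factor of $2$.

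For (c), we have $\dot\kappa_i=\kappa_i\,\hat x_i^\top H_t\hat x_i/2$ along the path. Put $u=C_t^{-1/2}\theta$. By (a) and Cauchy--Schwarz,
\[
\sum_i\Big|\frac d{dt}\phi(\kappa_i)\Big|\,|\ip{x_i}\theta|\le\frac A{2h}\sum_i\lambda_i\|H_t\hat x_i\|_2\,|\ip{\hat x_i}u|\le\frac A{2h}\|H_t\|_F\|u\|_2 ,
\]
where we used $\sum_i\lambda_i\hat x_i\hat x_i^\top\preceq I$. Integrate over $t\in[0,1]$. \qed

\subsection{Proof of Proposition~\ref{prop:descend}}\label{app:descend}
Change coordinates so that $C=I$. All noise vectors are then standard Gaussian, and both norms are Euclidean. We call the concatenation of the Gaussian vectors used by a call its \emph{noise}.

\begin{lemma}\label{lem:lip}
For fixed noise, $\Fit_j(a)$ is $1$-Lipschitz in $a$. For fixed $a$, it is $\Lambda_j^{-1}$-Lipschitz in the noise, and each iterate $b_t$ of $\Boost_j(a)$ is $\sqrt{2\ell}/\Lambda_{j+1}$-Lipschitz in the noise.
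\end{lemma}
\begin{proof}
Use downward induction on $j$. The proximal map $\Fit_K$ is deterministic and $1$-Lipschitz. For $j<K$, each $b_t$ is $1$-Lipschitz in $a$ because $1/\ell+q=1$, and hence so is the output.

For the noise, step $s$ uses two blocks: the vector $\xi_s$ and the noise of the inner call. The Lipschitz constant of $b_t$ in either block is at most $q^{t-s}/\Lambda_{j+1}$. Since $2\sum_{s\ge0}q^{2s}\le2\ell$, Cauchy--Schwarz gives the claim for $b_t$. The final inner call adds one block, giving the constant $\sqrt{2\ell+1}/\Lambda_{j+1}\le1/\Lambda_j$.
\end{proof}

Define the \emph{mean gradient} at level $j$ by
\[
v_j(a)=\Lambda_j\big(a-\E\,\Fit_j(a)\big).
\]
It is $2\Lambda_j$-Lipschitz in $a$. The next lemma says that passing to a finer level changes it by a small and almost centered amount.

\begin{lemma}\label{lem:mean}
For all $a$, $\|v_j(a)\|_2\le N$. For $j<K$, the iterates $b_t$ of $\Boost_j(a)$, and every matrix $M$ with $\|M\|_F\le1$,
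\[
\big\|M\big(v_{j+1}(b_t)-v_j(a)\big)\big\|_{L^\ell}\le O(\ell)+6N\ell q^t .
\]
\end{lemma}
\begin{proof}
The vector $v_K(a)$ is a subgradient of $\Phi$, so its norm is at most $N$. Let $j<K$. Put $G_t=\Lambda_{j+1}(b_t-\Fit_{j+1}(b_t))$ and $Y_t=\Lambda_{j+1}(a-b_t)$. The definitions give
\[
Y_0=0,\qquad Y_t=q(Y_{t-1}+G_{t-1})-\xi_t,\qquad \Lambda_j(a-\Fit_j(a))=(Y_J+G_J)/\ell .
\]
Write $\bar G_t=\E G_t=\E v_{j+1}(b_t)$. Unrolling the recursion and taking expectations gives
\begin{equation}\label{eq:avg}
v_j(a)=\frac1\ell\sum_{t=0}^Jq^{J-t}\bar G_t .
\end{equation}
The weights sum to $1-q^{J+1}$, so $\|v_j(a)\|_2\le N$ by induction.

The sequence $b_t$ is a time-homogeneous Markov chain, which we may extend beyond time $J$. By Lemma~\ref{lem:lip}, a step with shared noise contracts distances by the factor $q$. So $b_t$ and $b_{t+1}$ can be coupled at expected distance at most $q^t\,\E\|b_1-b_0\|_2$.

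The vector $G_0$ is $1$-Lipschitz in its noise. Lemma~\ref{lem:gauss}(a) therefore gives $\E\|Y_1\|_2\le N+2\sqrt d\le3N$, and it follows that $\|\bar G_{t+1}-\bar G_t\|_2\le6Nq^t$. Thus $\bar G_t$ has a limit $\bar G_\infty$, with $\|\bar G_t-\bar G_\infty\|_2\le6N\ell q^t$. By \eqref{eq:avg} and $q^J\le e^{-\ell^2}$,
\[
\|v_j(a)-\bar G_\infty\|_2\le7(J+1)Nq^J\le1 .
\]
Finally, $v_{j+1}(b_t)$ is $2\sqrt{2\ell}$-Lipschitz in the noise. Lemma~\ref{lem:gauss}(a) gives $\|M(v_{j+1}(b_t)-\bar G_t)\|_{L^\ell}=O(\ell)$. Add the three bounds.
\end{proof}

Apply Lemma~\ref{lem:mean} with $t=J$, conditionally on each anchor $a_j$, and sum over the levels. Since $K\le\ell$, for every fixed $M$ with $\|M\|_F\le1$ we obtain
\begin{equation}\label{eq:path}
\big\|M\big(v_j(a_j)-v_0(a_0)\big)\big\|_{L^\ell}=O(\ell^2),\qquad j\le K .
\end{equation}

\begin{proof}[Proof of part (a)]
The point $\theta^\circ$ is a realization of $\Fit_0(a_0)$. So $\bar v=v_0(a_0)$, and Lemmas~\ref{lem:lip} and~\ref{lem:gauss}(a) give the variance bound. Also $v=v_K(a_K)$ has norm at most $N$, which gives the distance bound.

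Let $o_1,\dots,o_d$ be the generators of the cube $\sqrt\rho[-1,1]^d$ in the present coordinates. Proposition~\ref{prop:geo}(a) reads $I=\sum_i\lambda_i\hat x_i\hat x_i^\top+\sum_jo_jo_j^\top$, so $\|o_j\|_2\le1$. Thus $u=v-\bar v$ satisfies
\[
u=\sum_i\ip{\hat x_i}u\,\lambda_i\hat x_i+\sum_j\ip{o_j}u\,o_j .
\]
Apply \eqref{eq:path} with one-row matrices. W.h.p.\ all $n+d$ inner products have magnitude at most $\ell^3$, which means $u\in\ell^3Z$.
\end{proof}

For part (b), couple the two runs by letting the primed run use $C'^{1/2}\xi$ wherever the unprimed run uses $\xi$. Write $\|u\|'=\|C'^{-1/2}u\|_2$. The first claim of Lemma~\ref{lem:lip} holds for the primed learners in this norm. Put $M=(C'^{-1}-I)/(2\eta)$, so that $\|M\|_F\le1$. Let $\mu_j(a)$ be the value of $\Boost_j(a)$ before its last noise vector is added.

\begin{lemma}\label{lem:sens}
There is an absolute constant $c_1$ such that, for every $a$, both $\Lambda_j\|\Fit_j(a)-\Fit_j'(a)\|'$ and, when $j<K$, $\Lambda_j\|\mu_j(a)-\mu_j'(a)\|'$ have $L^\ell$ norm at most
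\[
4\eta\big(\|Mv_j(a)\|_2+c_1\ell(K-j+1)\big).
\]
\end{lemma}
\begin{proof}
Let $j=K$ and $\theta=\Fit_K(a)$. Since $\Phi-\Phi'$ is $\eta$-Lipschitz, $\Phi'$ has a subgradient at $\theta$ within $\eta$ of $v_K(a)$. So the primed proximal objective has a subgradient at $\theta$ of Euclidean norm at most $\eta+2\eta\|Mv_K(a)\|_2$. That objective is $\Lambda_K$-strongly convex in $\|\cdot\|'$, which proves the base case.

Let $j<K$. Evaluate both inner learners at the \emph{unprimed} iterate, and define
\[
P_t=\Lambda_{j+1}\|\Fit_{j+1}(b_t)-\Fit_{j+1}'(b_t)\|',\qquad V_t=\|(C'^{-1/2}-I)\xi_t\|_2,\qquad V_0=0 .
\]
The primed learner is $1$-Lipschitz. Hence $S_t=\Lambda_{j+1}\|b_t-b_t'\|'$ satisfies $S_0=0$ and $S_t\le q(S_{t-1}+P_{t-1})+V_t$. Both quantities in the lemma are therefore at most
\begin{equation}\label{eq:sens}
\frac1\ell\sum_{t=0}^Jq^{J-t}(P_t+V_t).
\end{equation}
Lemma~\ref{lem:gauss}(a) gives $\|V_t\|_{L^\ell}=O(\eta\sqrt\ell)$. Apply the induction hypothesis conditionally on $b_t$, and then Lemma~\ref{lem:mean}, to get
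\[
\|P_t\|_{L^\ell}\le4\eta\big(\|Mv_j(a)\|_2+O(\ell)+6N\ell q^t+c_1\ell(K-j)\big).
\]
The weights in \eqref{eq:sens} sum to at most $1$. The weighted sum of the terms $6N\ell q^t$ is $6N(J+1)q^J\le1$. Minkowski's inequality completes the induction when $c_1$ is large enough.
\end{proof}

\begin{proof}[Proof of part (b)]
For each level $j$, let the transcript contain all standard Gaussian vectors used in $\Boost_j(a_j)$ except the last, followed by $a_{j+1}$. Those vectors have the same conditional law in both runs, so they contribute no privacy loss. Given them and the past, $\Lambda_{j+1}a_{j+1}$ has law $\cN(\Lambda_{j+1}\mu_j(a_j),I)$ in one run and $\cN(\Lambda_{j+1}\mu_j'(a_j),C')$ in the other.

Under the unprimed law, \eqref{eq:path} and $\|\bar v\|_*\le4$ give $\|Mv_j(a_j)\|_{L^\ell}=O(\ell^2)$. By Lemma~\ref{lem:sens}, w.h.p.\ the two means differ by $O(\eta\ell^3)\le1$. Lemma~\ref{lem:gauss}(b) bounds the loss of this level by $O(\eta\ell^{7/2})$ w.h.p. Summing over $K\le\ell$ levels gives at most $\eta\ell^5$.
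\end{proof}

\subsection{Running Time}\label{app:time}
Since $\ell\le n$, we have $\ell^K\le2N^2\ell=O(n^3)$. One call to Descend evaluates $\Fit_K$ at most $(J+1)^K\le\ell^{4K}=n^{O(1)}$ times, and our algorithms make $O(\ell^2)$ such calls. Each evaluation minimizes a strongly convex function whose minimizer is within $N/\Lambda_K$ of its anchor. The ellipsoid method does this to accuracy $2^{-b}$ in time polynomial in $n$ and $b$.

To compute the geometry, start at $C=I$ and iterate $C\leftarrow C^{1/2}e^{-t(W-I)}C^{1/2}$ with a step size $t=n^{-O(1)}$. The initial optimality gap is $n^{O(1)}$. On the initial sublevel set, and within unit distance of it, $\rho\tr C\le n^{O(1)}$. There the formula in \eqref{eq:hess} gives $\ddot\Psi\le n^{O(1)}\|H\|_F^2$, so each step lowers $\Psi$ by $n^{-O(1)}\|W-I\|_F^2$.

Suppose $\|W-I\|_F\le\ell^{-3}$. By \eqref{eq:logg}, the lower bound in \eqref{eq:hess} persists up to a constant factor for distance $1/\ell$. The minimizer is then within distance $O(\ell\|W-I\|_F)$, and the gap is $O(\ell\|W-I\|_F^2)$. So in all cases the gap is at most $n^{O(1)}\|W-I\|_F^2$. The iteration therefore reaches accuracy $2^{-b}$ in time polynomial in $n$ and $b$.

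Finally, take $b$ to be a sufficiently large polynomial in $n$. Errors in the proximal steps are amplified by at most $\ell^K$ through the recursion, and Lemma~\ref{lem:sens} controls errors in the geometry and weights. Each anchor and each sketch vector is conditionally Gaussian. These errors thus change the output law by at most $e^{-\ell}$ in total variation, which is absorbed into $\delta$ and $\beta$.

\end{document}
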